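# How Much Unknown Curvature Defeats Rankings? A Dimension Threshold for Gradient Direction Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A complete ranking of function values can reveal much more about a gradient than the signs of antipodal comparisons. Pan, Xia, and Chan (2026) showed that this advantage disappears on quadratics in $\mathbb R^d$ with an unknown Hessian of unbounded scale. One-round recovery to angle $\varepsilon$ then costs $\Theta(d/\varepsilon)$ evaluations, as it does with signs. Their hard family leaves all $d(d+1)/2$ Hessian entries unknown. We determine how many unknown parameters this barrier needs.

Let the Hessian lie in a known $m$-dimensional linear space containing the identity. For almost every such space, the one-round cost changes from order $\varepsilon^{-1/2}$ to order $\varepsilon^{-1}$ exactly at $m=d$. For $m>d$, we prove an $R$-round lower bound of order $\min\{m-d,d\}\,R(\varepsilon^{-1/R}-1)$. Thus $(1+\gamma)d$ parameters force the entire barrier, for any fixed $\gamma>0$. On random spaces, the one-round bound is tight up to factors polylogarithmic in $d$ once $\varepsilon$ is polynomially small. With $(1-\gamma)d$ random parameters, the cost is instead $\Theta_\gamma(d+\sqrt{d/\varepsilon})$, as for known isotropic curvature. The hardest space of dimension $m\ge3$ costs $\Theta(d+\min\{m,d\}/\varepsilon)$.

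## 1 Introduction

A comparison-based optimizer sees the order of the points it evaluates, but not their values. Comparing $f(x)$ with $f(-x)$ cancels even curvature and returns one sign of the gradient. A ranked batch contains quadratically many further comparisons, and curvature can corrupt all of them.

Pan et al. (2026) describe two extremes. If curvature varies very little on the query sphere, one ranking of $\widetilde O(d+\sqrt{d/\varepsilon})$ points recovers the gradient direction to angle $\varepsilon$. If the Hessian is an arbitrary well-conditioned matrix of unbounded scale, rankings are no better than signs in any number of rounds. Their lower bound draws the Hessian from a full-dimensional set. It therefore leaves open whether structural knowledge can replace a bound on scale.

We measure structure by the dimension $m$ of a known linear space $V$ containing the Hessian. The relevant objects are the *fibers* of $V$, the sets on which every quadratic form in $V$ is constant. Comparisons within a fiber are exact, while comparisons between fibers can be made useless. Antipodal pairs always share a fiber, so the question is how much larger the fibers can be.

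Our contributions are as follows.

1. We strengthen the barrier from all symmetric matrices to almost every space of dimension $(1+\gamma)d$, with an explicit lower bound at every $m\ge d$ (Theorem 3).
2. We show where this strengthening stops. The generic barrier fails at $m=d-1$ (Theorem 2). Above $d$, its factor $m-d$ is optimal up to logarithms (Theorem 4).
3. We determine the worst one-round cost over all spaces of a given dimension, up to absolute constants (Theorem 5).

## 2 Problem Setup and Ranking Information

### 2.1 A Four-Point Example

Let $f(x)=u^\top x+\frac12x^\top Hx$ on $\mathbb R^2$, and query the four points $(\pm1,\pm2)$. If $H$ is diagonal, they have the same quadratic term, however large $H$ is. Antipodal comparisons give the signs of $u_1\pm2u_2$. The other comparisons add the signs of $u_1$ and $u_2$.

If the off-diagonal entry is also unknown, a large value of it places one antipodal pair entirely above the other. One extra parameter has split the fiber and removed both additional signs.

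### 2.2 Objective and Ranking Feedback

Throughout, $d\ge4$, $0<\varepsilon\le1/10$, and $\kappa>1$. Let $V$ be a known linear space of symmetric $d\times d$ matrices, with $I\in V$ and $\dim V=m$. The instance class is
$$
\mathcal Q_{V,\kappa}=\{b+u^\top x+\tfrac12x^\top Hx:\ \|u\|=1,\ H\in V,\ H\succ0,\ \operatorname{cond}(H)<\kappa\}.
$$
There is no bound on $\|H\|$. For $m\ge2$, the relative shell variation of Pan et al. is therefore unbounded at every radius.

In each round, a randomized procedure chooses a batch of points in $\mathbb R^d$ and receives the weak order of all values evaluated so far. Let $N_V(\varepsilon,R)$ be the least hard evaluation budget with which $R$ rounds achieve
$$
\mathbb P\{\operatorname{angle}(\widehat u,u)\le\varepsilon\}\ge3/4\quad\text{on every instance in }\mathcal Q_{V,\kappa}.
$$
Write $N_V(\varepsilon)=N_V(\varepsilon,1)$. None of our bounds depends on $\kappa$. We use two results of Pan et al.

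- **(P1)** Antipodal signs achieve budget $O(dR(\varepsilon^{-1/R}-1))$ for every $H$. This is optimal when $V$ contains all symmetric matrices (their Theorem 3).
- **(P2)** Even for the known Hessian $H=I$, one round needs $\Omega(d+\sqrt{d/\varepsilon})$ evaluations with rankings and $\Omega(d/\varepsilon)$ with signs (their Appendix C).

A *random space* is $V=\operatorname{span}(I,A_1,\ldots,A_p)$, where $p=m-1$ and the $A_i$ are independent standard Gaussian symmetric matrices for the Frobenius inner product. "Almost every" refers to this law. "With high probability" means probability $1-o(1)$ as $d\to\infty$, uniformly over the stated range of $m$. Once $V$ is drawn, the procedure must work for every $u$ and $H$.

### 2.3 Fibers and Usable Comparisons

**Definition 1 (Fiber).** Points $x,y$ lie in the same fiber if $x^\top Hx=y^\top Hy$ for every $H\in V$.

Within a fiber, $f(x)-f(y)=u^\top(x-y)$. Small fibers limit what any procedure can learn.

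**Proposition 1 (Fiber bound).** Let $U\subseteq\mathbb R^d$ be a subspace of dimension $s\ge2$. If the orthogonal projection $P_U$ maps each fiber to at most $K$ points, then
$$
N_V(\varepsilon,R)\ge\frac{s-1}{2eK}\,R(\varepsilon^{-1/R}-1).
$$

The proof adapts the scale-hiding argument of Pan et al. (Appendix A).

## 3 When Structure Restores the Ranking Advantage

### 3.1 Recovery below the Threshold

**Theorem 2 (Fewer than $d$ parameters).**

(a) If $m\le d-1$, almost every $V$ satisfies $N_V(\varepsilon)=\Theta_V(\varepsilon^{-1/2})$.

(b) Fix $\gamma\in(0,1)$. If $m\le(1-\gamma)d$, then with high probability $N_V(\varepsilon)=\Theta_\gamma(d+\sqrt{d/\varepsilon})$ for all $\varepsilon$.

Part (b) attains the small-variation rate, without logarithmic factors, under unbounded variation. It ranks points in a bounded number of high-dimensional fibers. In part (a), the fibers may be curves. Comparing a coarse grid on a curve with a fine grid on its antipodal image still gives resolution $N^{-2}$ (Appendix C).

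### 3.2 Limits above the Threshold

**Theorem 3 (Barrier with few parameters).** For $m\ge d$, almost every $V$ satisfies, for all $\varepsilon$ and $R\ge1$,
$$
N_V(\varepsilon,R)\ge\frac{d-1}{2eK}\,R(\varepsilon^{-1/R}-1),\qquad
K=\begin{cases}2^d,&m=d,\\ 2(m-1)/(m-d),&m>d.\end{cases}
$$
In particular, $N_V(\varepsilon,R)=\Omega(\min\{m-d,d\}\,R(\varepsilon^{-1/R}-1))$.

With (P1), this determines the cost for every $R$ once $m\ge(1+\gamma)d$. For $m>d$, the geometric step shows that the points of every nonzero fiber are linearly independent up to sign (Appendix A).

Just above $d$, a typical fiber is a single antipodal pair. One might therefore expect the full cost $d/\varepsilon$ already at $m=d+1$. The next theorem rules this out.

**Theorem 4 (Sharpness).** There is an absolute constant $C$ such that, for $m>d$, with high probability
$$
N_V(\varepsilon)\le\frac{\min\{m-d,d\}\,(\log d)^C}{\varepsilon}\qquad\text{for all }\varepsilon\le d^{-C}.
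$$

**Why $m-d$ appears.** A procedure can seek out exceptional fibers. We construct fibers with $k\approx d/(m-d)$ points, up to logarithms. Each gives about $k^2$ exact comparisons for $k$ evaluations. The main work is to show that these comparisons are informative for every gradient. We sample approximate zeros of the random quadratic forms and move $k$ of them into one exact fiber (Appendix D).

### 3.3 Beyond Generic Spaces

**Theorem 5 (Hardest space).** For $3\le m\le d(d+1)/2$,
$$
\max_{V\ni I,\ \dim V=m}N_V(\varepsilon)=\Theta\bigl(d+\min\{m,d\}/\varepsilon\bigr).
$$

Rankings thus beat signs by an unbounded factor on *every* space of dimension $o(d)$, as $d$ and $1/\varepsilon$ grow. The extremal example is the identity plus a Hankel block (Appendices A and B).

**Table 1.** One-round costs at unbounded scale. Signs cost $\Theta(d/\varepsilon)$ in every row.

| Hessian space | Evaluations |
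|---|---|
| All symmetric matrices (Pan et al.) | $\Theta(d/\varepsilon)$ |
| Almost every, $m\ge(1+\gamma)d$ | $\Theta_\gamma(d/\varepsilon)$ |
| Random, $d<m\le2d$, with $\varepsilon\le d^{-C}$ | $(m-d)/\varepsilon$, up to $(\log d)^{O(1)}$ |
| Almost every, $m=d$ | $\Theta_d(1/\varepsilon)$ |
| Almost every, $m\le d-1$ | $\Theta_V(\varepsilon^{-1/2})$ |
| Random, $m\le(1-\gamma)d$ | $\Theta_\gamma(d+\sqrt{d/\varepsilon})$ |
| Hardest, $m\ge3$ | $\Theta(d+\min\{m,d\}/\varepsilon)$ |

## 4 Related Work

**Ordinal direction recovery.** Nguyen et al. (2011) reconstruct vectors from ordered linear measurements without a nuisance term. Scheinberg and Xiong (2026) study adaptive pairwise recovery, including an $\Omega(d\log(1/\varepsilon))$ lower bound. Pan et al. (2026) is the closest work. We borrow their model, their scale-hiding and counting argument, and their use of disjoint witness pairs.

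**Quadratic measurements.** Fibers are the ambiguity sets of generalized phase retrieval. Wang and Xu (2019) show that $2d-1$ generic real forms determine every vector up to sign. Huang et al. (2021) show that $d+1$ forms determine almost every vector. The latter does not imply a query lower bound, because a procedure can choose the exceptional vectors. Our dimension count extends this style of argument to all fibers. Its answer is the multiplicity that transversality predicts for generic smooth maps (Golubitsky and Guillemin, 1973).

**Random polynomial systems.** Subag (2023) uses second moments to control zero sets of at most $d-1$ random equations on the sphere, and Montanari and Subag (2023) study approximate solutions. Our two-point calculation is of this type. The step from a weighted first moment to typical samples follows the planting idea of Achlioptas and Coja-Oghlan (2008). We use these tools to produce many exact preimages of one value in an overdetermined system.

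## 5 Discussion and Limitations

The upper bounds count evaluations in one round. They require exact rankings, exact query coordinates, and exact membership $H\in V$, since unbounded curvature amplifies any error. We do not claim that the design in Theorem 4 is efficiently computable, and we have not optimized its logarithmic factor.

For $d-o(d)\le m\le d$, we determine the exponent of $\varepsilon$ but not the dependence on $d$. Matching multi-round upper bounds for $m\le d+o(d)$ are not proved here.

## 6 Conclusion

The scale barrier needs only linearly many unknown curvature parameters. For generic structure, its $1/\varepsilon$ dependence begins at exactly $d$ parameters. Its strength then grows in proportion to $m-d$, up to logarithms, until rankings and signs have the same cost.

# Appendix

Appendix A proves the lower bounds. Appendix B gives two recovery lemmas and completes Theorem 5. Appendices C and D prove Theorems 2 and 4.

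Constants $c,C$ may change between lines. We write $Vx=\{Hx:H\in V\}$ and $s_{\min}$ for the least singular value. Decoders select from compact sets lexicographically. An error bound $C\varepsilon$ suffices, after rescaling $\varepsilon$.

## A Fiber Geometry and Lower Bounds

### A.1 Proof of Proposition 1

Fix a procedure with budgets $N,R$. For each seed, the set $\mathcal X$ of points it could query on any history is finite. Independently draw $A$ uniformly from a ball in $V$ around $I$, small enough that $A\succ0$ and $\operatorname{cond}(A)<\kappa$.

If $x,y$ lie in different fibers, then $x^\top Ax-y^\top Ay$ is a nonzero linear functional of $A$. Hence there is a deterministic $t>0$ such that, with probability at least $7/8$ over $A$ and the seed,
$$
\tfrac t2|x^\top Ax-y^\top Ay|>\|x-y\|\quad\text{for all such }x,y\in\mathcal X.
$$
Set $H=tA$, and draw $u$ independently and uniformly from the unit sphere of $U$. On this event, comparisons between fibers do not depend on $u$. A comparison within a fiber gives the sign of $u^\top(P_Ux-P_Uy)$. Each new query therefore introduces at most $K$ hyperplanes, including its comparisons with earlier rounds.

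Put $D=s-1$. Any $n$ homogeneous hyperplanes cut $\mathbb S^D$ into at most $(1+2en/D)^D$ regions, and an $\varepsilon$-cap has measure at most $\varepsilon^D/2$ (Pan et al., Appendix D.1; both are immediate for $D=1$). By induction on the rounds and concavity, the number of transcripts outside a null set is at most
$$
\max_{n_1+\cdots+n_R\le N}\prod_i(1+2eKn_i/D)^D\le\bigl(1+2eKN/(DR)\bigr)^{DR}.
$$
Each output is accurate on a subset of one $\varepsilon$-cap in $U$. Thus
$$
\tfrac34\le\tfrac18+\tfrac12\varepsilon^D\bigl(1+2eKN/(DR)\bigr)^{DR},
$$
which gives the bound. ∎

### A.2 Proof of Theorem 3

We use a standard fact about semialgebraic dimension.

**(S)** If a semialgebraic set of pairs $(z,A)$, with $A\in\mathbb R^n$, has dimension at most $n+t$, then its slice at almost every $A$ has dimension at most $t$. The slice is empty if $t<0$.

By Proposition 1, it suffices to bound every fiber by $K$ points.

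**The case $m=d$.** The resultant of the $d$ forms is a polynomial in the $A_i$, and it is nonzero for the diagonal space. For almost every $V$, the forms therefore have no common nonzero complex zero. The equations of a fiber then have no solution at infinity, so they have finitely many solutions. Bézout's theorem bounds their number by $2^d$.

**The case $m>d$.** Since $I\in V$, a nonzero fiber can be scaled to the unit sphere. Choose $x_0,\ldots,x_r$ in it so that the matrices $x_ax_a^\top$ form a maximal linearly independent family. Let $s$ be the dimension of the span of the $x_a$.

Tuples of $r+1$ unit vectors spanning $s$ dimensions form a set of dimension at most $s(d-s)+(r+1)(s-1)$. Lying in one fiber imposes $r$ independent linear equations on each $A_i$. By (S), for almost every $V$, all such tuples satisfy
$$
r(m-1)\le s(d-s)+(r+1)(s-1).\tag{1}
$$
Equivalently, $r(m-s)\le s(d+1-s)-1$. Since $m-s\ge d+1-s\ge1$, this forces $r<s$. Hence $s=r+1$, and the $x_a$ are linearly independent. Now (1) reads $r(m-1)\le(r+1)(d-1)$, so $r+1\le(m-1)/(m-d)$.

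Any point $x$ of the fiber has $xx^\top=\sum_ac_ax_ax_a^\top$ by maximality. The rank of the right side is the number of nonzero $c_a$. Thus $x=\pm x_a$ for some $a$. ∎

### A.3 Lower bound in Theorem 5

For $m\ge4$, put $s=\min\{d,\lfloor m/2\rfloor\}$. Let $V$ be any $m$-dimensional space containing $I$ and the $2s-1$ quadratic forms given by the coefficients of
$$
(x_1+x_2t+\cdots+x_st^{s-1})^2.
$$
A polynomial is determined up to sign by its square. Proposition 1 therefore applies to the first $s$ coordinates with $K=2$.

For $m=3$, use $I$ and the real and imaginary parts of $(x_1+ix_2)^2$, with $s=K=2$. Both cases give $\Omega(\min\{m,d\}/\varepsilon)$. The term $\Omega(d)$ follows from (P2). ∎

## B Two Recovery Lemmas

**Lemma 6 (Ranking inside a smooth fiber).** Suppose a fiber is a smooth manifold near $x_0$, with tangent space $T$ of dimension at least two. One ranking of $C(d+\sqrt{d/\varepsilon})$ points gives a unit $\widehat z\in T$ such that, with probability at least $1-1/(100d)$,
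$$
\bigl\|P_Tu-\|P_Tu\|\widehat z\bigr\|\le2\varepsilon.\tag{2}
$$

*Proof.* Put $h=\varepsilon/8$. Draw $n=\lceil C(d+\sqrt{d/\varepsilon})\rceil$ independent standard Gaussian vectors $g_i\in T$. Then choose $\delta>0$ and points $x_i$ in the fiber with $\|(x_i-x_0)/\delta-g_i\|\le\varepsilon h/4$. Return a unit $\widehat z\in T$ satisfying
$$
\widehat z^\top(g_i-g_j)\ge-h/2\quad\text{whenever }f(x_i)\ge f(x_j),\tag{3}
$$
or any unit vector in $T$ if none does.

If $\|P_Tu\|\le\varepsilon$, then (2) is automatic. Otherwise $z=P_Tu/\|P_Tu\|$ satisfies (3). Call a pair *close* if $z^\top(g_i-g_j)\in[h,3h]$. Such a pair has $f(x_i)>f(x_j)$.

To count disjoint close pairs, keep only the first $\operatorname{Poisson}(n/2)$ points. This count exceeds $n$ with probability at most $e^{-cn}$. Pack intervals of length $3h$ into $[0,1]$. In each, match points whose $z$-coordinate lies in the first third with points in the last third.

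The counts in these thirds are independent Poisson variables with means of order $nh$. Each minimum of two counts has mean at least $c\min\{nh,(nh)^2\}$ and variance at most $C\min\{nh,(nh)^2\}$. For the variance, bound the squared minimum by the product when $nh\le1$, and use the sum of the variances otherwise. Chebyshev's inequality gives at least $c\min\{n,n^2h\}\ge C_1d$ matches, except with probability $1/(300d)$. We may take $C_1$ as large as needed.

Given the $z$-coordinates, the transverse differences $\xi$ of these pairs are independent $N(0,2I)$ vectors in $T\cap z^\perp$. For unit $w$ in that space, $\mathbb P\{w^\top\xi\le-1\}>1/5$. In a class of VC dimension $v$, $C(v+t)$ samples hit every set of probability at least $1/5$, except with probability $e^{-t}$ (Blumer et al., 1989). Thus, except with probability $1/(300d)$, every such $w$ has a close pair with $w^\top\xi\le-1$.

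Write $\widehat z=z\cos\theta+w\sin\theta$ and use this pair. If $\varepsilon\le\theta\le\pi/2$, the left side of (3) is at most $3h-\sin\theta\le-h$. If $\theta\ge\pi/2$, it is at most $h\cos\theta-\sin\theta\le-h$. Both contradict (3), so $\theta<\varepsilon$. ∎

The next lemma is a local-entropy argument in the manner of Le Cam (1973). Fix $c_0=1/2400$.

**Lemma 7 (Signs on a thin set).** Let $\mathcal K$ be a known closed set of unit vectors with $\operatorname{dist}(u,\mathcal K)\le\varepsilon$. Suppose a possibly unknown subspace $W$, of dimension at most $k_0$ with $k_0\ge1$, satisfies
$$
\operatorname{dist}(v-u,W)\le\varepsilon+c_0\|v-u\|\quad\text{for all }v\in\mathcal K.
$$
Then $Ck_0/\varepsilon$ independent uniform antipodal pairs locate $u$ within $C\varepsilon$, with probability at least $0.9$.

*Proof.* Put $\rho_i=800\cdot2^i\varepsilon$. Start with any unit estimate at the first $i\ge0$ with $\rho_i\ge2$. For $i\ge1$, we improve an estimate $\widehat u$ of error at most $\rho_i$ to one of error at most $\rho_i/2$.

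Take a maximal $\rho_i/100$-separated subset of $\mathcal K\cap B(\widehat u,2\rho_i)$. Its points lie within $3\rho_i$ of $u$ and within $\rho_i/400$ of $u+W$. Their projections onto $W$ are $\rho_i/200$-separated, so there are at most $e^{Ck_0}$ of them. One is within $\rho_i/50$ of $u$.

A candidate $v$ mispredicts a sign with probability $\operatorname{angle}(u,v)/\pi$. This is at most $\rho_i/100$ for the nearby candidate and at least $\rho_i/7$ for candidates farther than $\rho_i/2$. Choose the candidate with the fewest errors on $C(k_0+i)/\rho_i$ unused pairs. Chernoff bounds give failure probability at most $2^{-i}/10$. Summing the costs and failure probabilities proves the lemma. ∎

The sign queries do not depend on $\mathcal K$. They can therefore share a batch with the independent queries that determine $\mathcal K$.

**Upper bound in Theorem 5.** If $m>d/2$, use (P1). Otherwise choose $x_0$ maximizing $\dim Vx_0$. By the constant rank theorem, its fiber is locally a manifold with tangent space $T=(Vx_0)^\perp$, and $\dim T\ge2$.

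Lemma 6 places $u$ within $2\varepsilon$ of $W=Vx_0+\mathbb R\widehat z$, whose dimension is at most $m+1$. Apply Lemma 7 to the unit sphere of $W$, at precision $4\varepsilon$. The total cost is $O(d+\sqrt{d/\varepsilon}+m/\varepsilon)=O(d+m/\varepsilon)$. ∎

## C Recovery below the Threshold

The lower bounds in Theorem 2 follow from (P2). Enlarging $V$ cannot reduce the cost, so we take the largest permitted $m$ in each part.

### C.1 Proof of Theorem 2(a)

Let $m=d-1\ge3$.

**Two generic properties.** First, $\det$ restricted to almost every $V$ is irreducible over $\mathbb C$. Reducible forms of a given degree make up an algebraic set, so one example suffices. For $D=\operatorname{diag}(1,\ldots,d)$,
$$
\det(tI+aD+b\mathbf 1\mathbf 1^\top)=\prod_i(t+ia)+b\sum_i\prod_{j\ne i}(t+ja).
$$
This polynomial has degree one in $b$ and coprime coefficients, so it is irreducible.

Second, the matrices of corank $s$ have codimension at least $\binom{s+1}2$ in $V\setminus\{0\}$, for almost every $V$. This is their codimension among symmetric matrices. For fixed $(\lambda_1,\ldots,\lambda_p)\ne0$, the map $(A_i)\mapsto\lambda_0I+\sum_i\lambda_iA_i$ is an affine surjection, so (S) gives the claim.

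**Fibers cross every equator.** Fix such a $V$ and any unit $u$. We show that
$$
Vx+\mathbb Ru=\mathbb R^d\quad\text{for a dense set of }x\in u^\perp.\tag{4}
$$
If the equality fails at $x$, then $x\in K_A=\{y\perp u:Ay\in\mathbb Ru\}$ for some unit-norm $A\in V$. If $A$ has corank $s$, then $\dim K_A\le s+1$. Moreover, $K_A\ne\{0\}$ requires $q(A)=0$, where $q(A)$ is the determinant of the compression of $A$ to $u^\perp$.

The set of such $A$ of corank $s$ has codimension at least $s+1$:

- For $s=0$, this holds because $q(I)=1$.
- For $s=1$, both $q$ and $\det$ vanish. They are coprime, since $q$ has degree $d-1$.
- For $s\ge2$, we have $\binom{s+1}2\ge s+1$.

The unit sphere of $V$ has dimension $d-2$. Hence the union of the $K_A$ has dimension at most $d-2$, proving (4).

**Coarse and fine grids.** Constants may now depend on $V$. Fix a unit $u_0$, and choose a basis $x_1,\ldots,x_{d-1}$ of $u_0^\perp$ from the dense set in (4). Near $x_i$, the fiber is a smooth curve transverse to $u_0^\perp$.

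Parametrize arcs $\zeta_i$ of these curves on $[-1,1]$, with $\zeta_i(0)=x_i$ and $u_0^\top\zeta_i'>0$. Take them so short that the vectors $\zeta_i(t_i)+\zeta_i(s_i)$ are uniformly linearly independent over all parameter choices. For $u$ in a neighborhood of $u_0$, each $\phi_i=u^\top\zeta_i$ satisfies $c\le\phi_i'\le C$, and $\phi_i(t)+\phi_i(0)$ changes sign.

For large $n$, query the $O(n)$ points
$$
\zeta_i(t),\quad t\in[-1,1]\cap n^{-1}\mathbb Z,\qquad
-\zeta_i(s),\quad s\in[-C'/n,C'/n]\cap n^{-2}\mathbb Z.
$$
For each $i$, these lie in one fiber and reveal the signs of $\phi_i(t)+\phi_i(s)$. Some grid value $t$ has $|\phi_i(t)+\phi_i(0)|\le C/n$. For large enough $C'$, the sum therefore crosses zero between consecutive values of $s$. Let $z_i=\zeta_i(t)+\zeta_i(s)$ at one of these values.

Every unit $v$ that weakly reproduces the within-fiber comparisons, including $u$, has $|v^\top z_i|\le C/n^2$ for all $i$. Uniform independence puts $v$ within $C/n^2$ of $\pm u$. The comparison of $\zeta_1(1)$ with $\zeta_1(-1)$ excludes the negative sign.

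Finitely many such neighborhoods cover the sphere. Query all their designs and return any consistent $v$. Taking $n=O_V(\varepsilon^{-1/2})$ completes the proof. ∎

### C.2 Proof of Theorem 2(b)

Let $P_a$ project onto $(Ve_a)^\perp$. Almost surely $\dim Ve_a=m$, so the fiber is smooth at $e_a$. Put $q_0=\lceil4/\gamma\rceil$, choose $\delta>0$ small in terms of $\gamma$, and set $q=\lceil14q_0/\delta\rceil$.

We claim that, with high probability, every unit $w$ satisfies $\|P_aw\|\le\delta$ for fewer than $q_0$ indices $a\le q$.

Put $G_a=[A_1e_a,\ldots,A_pe_a]/\sqrt d$, and let a prime denote deletion of the first $q$ coordinates. The $G_a'$ are independent, with independent $N(0,1/(2d))$ entries. The singular values of an $n\times p$ standard Gaussian matrix, $n\ge p$, lie in $\sqrt n\pm(\sqrt p+t)$ except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Thus, with high probability, $\|G_a\|\le C$ and $s_{\min}(G_a')\ge c\gamma$ for all $a\le q$.

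If $\|P_aw\|\le\delta$, then $w$ is within $\delta$ of some $G_a\lambda+\beta e_a$, and $\|\lambda\|\le C(\|w'\|+\delta)/\gamma$. When $\|w'\|\le\sqrt\delta$, this puts $w$ within $1/2$ of $\mathbb Re_a$. That can happen for only one $a$.

Otherwise $w'/\|w'\|$ is within $\sqrt\delta$ of the range of $G_a'$. These ranges are independent uniform subspaces of codimension at least $\gamma d/2$. A fixed unit vector is within $2\sqrt\delta$ of one with probability at most $(C\delta/\gamma)^{\gamma d/4}$. A union bound over a $\sqrt\delta$-net and all sets of $q_0$ indices gives failure probability at most
$$
2^q(9/\delta)^{d/2}(C\delta/\gamma)^d=o(1).
$$
This proves the claim.

The unit circle of any two-dimensional subspace has a $\delta/2$-net with at most $14/\delta$ points. By the claim, some $a\le q$ satisfies $\|P_aw\|\ge\delta\|w\|/2$ throughout that subspace.

Apply Lemma 6 at $e_1,\ldots,e_q$, and return a unit $v$ satisfying all $q$ versions of (2). With probability at least $1-q/(100d)$, the vector $u$ qualifies. Take the index $a$ for a plane containing $u$ and $v$. Then
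$$
\|u-v\|\le\left\|\frac u{\|P_au\|}-\frac v{\|P_av\|}\right\|
\le\frac2\delta\left\|\frac{P_au}{\|P_au\|}-\frac{P_av}{\|P_av\|}\right\|\le\frac{16\varepsilon}{\delta^2}.
$$
The first inequality holds because projection onto the unit ball is a contraction. ∎

## D A Matching Construction above the Threshold

Put
$$
j=m-d,\qquad \ell=\log d,\qquad k=\lfloor d/(j\ell^9)\rfloor.
$$
If $k<2$, then (P1) already proves Theorem 4. Assume $k\ge2$, and set
$$
\eta=d^{-C_0},\qquad r=\eta^{1/4},\qquad s_0=3\ell^4/\sqrt d,\qquad \varepsilon\le\eta.
$$
Here $C_0$ is a large absolute constant, and $d$ is large in terms of $C_0$. Exponents in bounds $d^C$ below do not depend on $C_0$.

Write $\Phi(x)=(x^\top A_ix)_{i\le p}$ and $A(\lambda)=\sum_i\lambda_iA_i$. Define $J_x:\mathbb R^p\to x^\perp$ by $J_x\lambda=P_{x^\perp}A(\lambda)x$. A unit $x$ is *good* if $\|\Phi(x)\|\le d\eta$ and $s_{\min}(J_x)\ge d^{-6}$.

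Given unit vectors $u,x_1,\ldots,x_k$, let $\Lambda_a=\{\lambda:A(\lambda)x_a\in\operatorname{span}(x_a,u)\}$. Call the tuple *$u$-transverse* if
$$
\operatorname{dist}\bigl(A(\lambda)x_a,\operatorname{span}(x_a,u)\bigr)\ge\|\lambda\|/d
\quad\text{for all }a\text{ and }\lambda\in\textstyle\sum_{b\ne a}\Lambda_b.\tag{5}
$$

We use one elementary bound twice. If each of the $n$ columns of a matrix is at distance at least $t>0$ from the span of the others, then $s_{\min}\ge t/\sqrt n$.

### D.1 Well-spread approximate zeros

Fix an $\eta$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le e^{d\ell^2}$.

**Lemma 8.** With high probability, $\sum_i\|A_i\|_F^2\le d^4$ and there is a probability measure $\mu$ on good points such that:

1. $\Sigma=\mathbb E_\mu xx^\top$ satisfies $\|d\Sigma-I\|_F^2\le2\ell$.
2. $\mu\{|w^\top x|>s_0\}\le2\eta$ for every unit $w$.
3. For every $u\in\mathcal N$, a tuple drawn from $\mu^{\otimes k}$ is $u$-transverse with probability at least $1-2\eta$.

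*Proof.* The norm bound follows from Markov's inequality. Let $\sigma$ be the uniform law on the sphere, and define
$$
\omega(x)=(1+\eta^{-2})^{p/2}e^{-\|\Phi(x)\|^2/(2\eta^2)},\qquad Z=\int\omega\,d\sigma,\qquad d\mu_0=\omega\,d\sigma/Z.
$$
Corresponding coordinates of $\Phi(x)$ and $\Phi(y)$ have covariance $(x^\top y)^2$. Gaussian integration therefore gives
$$
\mathbb E\prod_a\omega(x_a)=\det\Bigl(I+\frac{\Delta}{1+\eta^2}\Bigr)^{-p/2},\qquad
\Delta_{ab}=(x_a^\top x_b)^2\,\mathbf 1_{a\ne b}.\tag{6}
$$
In particular, $\mathbb EZ=1$.

**Two points.** At inner product $t$, expression (6) equals $\chi(t)=(1-t^4/(1+\eta^2)^2)^{-p/2}$. Under $\sigma^{\otimes2}$, the density of $t$ is at most $C\sqrt d(1-t^2)^{(d-3)/2}$. Since $p=(d-3)+(j+2)$, the product of this density and $\chi$ is at most
$$
C\sqrt d\,(1+t^2)^{-(d-3)/2}\max\{1-t^4,\eta^2\}^{-(j+2)/2}\le C\sqrt d\,e^{-dt^2/4}.
$$
Here we used $\log(1+t^2)\ge t^2\log2$, the bound $-\log\max\{1-t^4,\eta^2\}\le C\ell^2t^2$, and $j\ell^2=o(d)$.

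For $|t|\le d^{-1/4}$, we also have $0\le\chi(t)-1\le Cdt^4$. Using $\mathbb E_\sigma t^4\le3/d^2$ and $\mathbb E_\sigma t^6\le15/d^3$, we obtain $\operatorname{Var}Z\le C/d$ and
$$
\mathbb E\bigl[Z^2\|\mathbb E_{\mu_0}xx^\top-I/d\|_F^2\bigr]=\mathbb E_\sigma\bigl[(\chi(t)-1)(t^2-1/d)\bigr]\le C/d^2.
$$
Hence, with high probability,
$$
Z\ge\tfrac12,\qquad \|d\,\mathbb E_{\mu_0}xx^\top-I\|_F^2\le\ell,\qquad
\mu_0^{\otimes2}\{|x^\top y|>\ell^2/\sqrt d\}\le\eta^3.\tag{7}
$$

**Many points.** For each $u\in\mathcal N$, consider two bad events $B$ for a block of $q$ points. The first has $q=1$ and $|u^\top x|>2\ell^4/\sqrt d$. The second has $q=k$ and says that (5) fails.

Take $n=\lfloor d/(q\ell^5)\rfloor$ blocks. Call their $qn$ points *incoherent* if all pairwise inner products are at most $\ell^2/\sqrt d$ in magnitude. Then $\|\Delta\|_F\le1/\ell$ and $\operatorname{tr}\Delta=0$, so (6) is at most $e^d$. Define
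$$
Y_B=\int\mathbf 1\{\text{incoherent, and all }n\text{ blocks lie in }B\}\prod_a\omega(x_a)\,d\sigma^{\otimes qn}.
$$
We claim that
$$
\mathbb EY_B\le e^{d-qn\ell^8}\le e^{d-d\ell^3/2}.\tag{8}
$$
For the first event, this follows from $\sigma(B)\le2e^{-2\ell^8}$.

For the second, fix all the points and let $U$ be their span. Condition on the compressions $P_UA_iP_U$, which determine the weights. The blocks $P_{U^\perp}A_i|_U$ still have independent $N(0,1/2)$ entries.

The *companions* of a point $x_a$ are the other points in its own block and all points in earlier blocks. Condition further on $A_ix_b$ for all $i$ and all companions $x_b$. This determines which earlier blocks are bad. It also determines the subspace $\sum_{b\ne a}\Lambda_b$ in (5), whose dimension is almost surely at most $k(j+1)=o(d)$.

Suppose $x_a$ is at distance at least $1/2$ from the span of its companions. On that subspace, the map
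$$
\lambda\mapsto P_{(U+\mathbb Ru)^\perp}A(\lambda)x_a
$$
is a fixed matrix plus independent Gaussian entries of variance at least $1/8$. It has $(1-o(1))d$ rows. Each column is therefore within $d^{-1/2}$ of the span of the others with probability at most $e^{-d}$. Thus (5) fails at $a$ with probability at most $de^{-d}$.

Given the compressions and the data of earlier blocks, a block is consequently bad with probability at most
$$
d^2e^{-d}+\mathbf 1\{\text{one of its points is within }1/2\text{ of the span of its companions}\}.
$$
Under $\sigma$, the indicator has mean at most $ke^{-cd}$ given the earlier points. Multiply these bounds and integrate from the last block to the first. This gives $\mathbb EY_B\le e^{d-cdn}$, which implies (8) because $k\ell^8=o(d)$.

By (8) and a union bound, with high probability every $Y_B$ is at most $e^{-3d}$. Suppose nevertheless that $\mu_0^{\otimes q}(B)>\eta$. Draw $n$ independent blocks conditioned on $B$. Any two of their points have joint density at most $\eta^{-2}$ relative to $\mu_0^{\otimes2}$. By (7), the points are incoherent with probability at least $1-d^2\eta\ge1/2$. Then
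$$
Y_B\ge Z^{qn}\eta^n/2>e^{-3d},
$$
a contradiction. Every bad event thus has probability at most $\eta$.

**Good points.** Fix $x$ and weight the law of the $A_i$ by $\omega(x)$. Then $\Phi(x)$ is centered Gaussian with covariance at most $\eta^2I$. The matrix $J_x$ is independent of $\Phi(x)$ and keeps its independent $N(0,1/2)$ entries. Applying the distance bound to its rows shows that $x$ fails to be good with probability at most $Cd^{-9/2}$.

Hence $\mu_0\{\text{not good}\}\le d^{-3}$ with high probability. Let $\mu$ be $\mu_0$ conditioned on good points. All three properties follow, with the second extended from $\mathcal N$ to the sphere by approximation. ∎

From now on, fix $V$ and $\mu$ as in Lemma 8, and let $u$ be any unit vector.

### D.2 Near ties that distinguish directions

**Lemma 9.** There is a subspace $W$ of dimension at most $C\ell^8$ such that every unit $w$ with $\operatorname{dist}(w,W)\ge c_0$ satisfies
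$$
\mu^{\otimes2}\Bigl\{|u^\top(x-y)|\le r,\ |w^\top(x-y)|\ge\frac{c_0}{2\sqrt d}\Bigr\}\ge cr\sqrt d\,\ell^{-20}.
$$

*Proof.* Divide the range of $u^\top x$ into at most $3/r$ bins of length $r$. Let bin $b$ have mass $\nu_b$ and conditional mean $\bar x_b$. Jensen's inequality and property 2, applied in the direction of $\bar x_b$, give $\nu_b\|\bar x_b\|^2\le\nu_bs_0^2+2\eta$. Thus $\Gamma=\sum_b\nu_b\bar x_b\bar x_b^\top$ has trace at most $10\ell^8/d$.

The matrix $\Sigma-\Gamma$ is the average conditional covariance, so it is positive semidefinite. Let $W$ be spanned by its eigenvectors with eigenvalues below $1/(2d)$. At most $32\ell$ eigenvalues of $\Sigma$ lie below $3/(4d)$, and at most $40\ell^8$ eigenvalues of $\Gamma$ exceed $1/(4d)$. Hence $\dim W\le C\ell^8$.

Draw $x\sim\mu$, and draw $y$ from $\mu$ conditioned on the same bin. Then $X=w^\top(x-y)$ satisfies $\mathbb EX^2\ge c_0^2/d$. Also $|X|\le2$ always, and $|X|\le2s_0$ except with probability $4\eta$. It follows that $\mathbb P\{|X|\ge c_0/(2\sqrt d)\}\ge c\ell^{-8}$.

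Let $\pi_b$ be this probability conditional on bin $b$. At most $3s_0/r$ bins meet $[-s_0,s_0]$, and the others have total mass at most $2\eta$. By Cauchy–Schwarz, the probability in the lemma is at least
$$
\sum_b\nu_b^2\pi_b\ge\sum_b(\nu_b\pi_b)^2\ge c\ell^{-16}r/s_0.\qquad∎
$$

### D.3 Moving a tuple into one fiber

For $\mathbf x=(x_1,\ldots,x_k)$ and $y\in\mathbb R^p$, define
$$
F(\mathbf x,y)=\bigl(\|x_a\|^2-1,\ \Phi(x_a)-y\bigr)_{a\le k},\qquad G_u(\mathbf x,y)=(u^\top x_a)_{a\le k}.
$$
A zero of $F$ gives $k$ points in one fiber. Call $\mathbf x$ *regular* if the derivative of $(F,G_u)$ at $(\mathbf x,0)$ is surjective with $s_{\min}\ge d^{-15}$.

**Lemma 10.** A tuple drawn from $\mu^{\otimes k}$ is regular with probability at least $1-4k\eta$.

*Proof.* Replacing $u$ by its nearest net point changes the derivative by at most $\eta$. It therefore suffices to prove $s_{\min}\ge d^{-14}$ for $u\in\mathcal N$. With the stated probability, (5) holds and $|u^\top x_a|\le1/2$ for all $a$.

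Suppose the adjoint derivative maps $(\alpha_a,\lambda_a,\beta_a)_a$ to a vector of norm at most one. Then
$$
\|2\alpha_ax_a+2A(\lambda_a)x_a+\beta_au\|\le1,\qquad \Bigl\|\sum_a\lambda_a\Bigr\|\le1.
$$
Project the first inequality onto $x_a^\perp$. Since $x_a$ is good, there is $\lambda_a'\in\Lambda_a$ with $\|\lambda_a'-\lambda_a\|\le d^6$. Hence $\|\sum_a\lambda_a'\|\le d^7$.

We have $\|A(\lambda)\|\le d^2\|\lambda\|$ for every $\lambda$. For $\lambda=\sum_{b\ne a}\lambda_b'$, the left side of (5) is therefore at most $d^9$. Thus $\|\lambda\|\le d^{10}$ and $\|\lambda_a\|\le2d^{10}$. Since $|u^\top x_a|\le1/2$, we also get $|\alpha_a|,|\beta_a|\le d^{13}$. The whole input has norm at most $d^{14}$, as required. ∎

**Sampling one group of queries.** This construction does not use $u$. Draw $\mathbf x\sim\mu^{\otimes k}$. Discard it unless $L=DF(\mathbf x,0)$ is surjective with $s_{\min}(L)\ge d^{-15}$. Every regular tuple passes this test. Put $T=\ker L$, which has dimension $p-kj\le2d$.

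We have $\|F(\mathbf x,0)\|\le d^2\eta$ and $\|D^2F\|\le d^3$. Let $L^+$ be the pseudoinverse. For $h\in T$ with $\|h\|\le d\sqrt r$, the map
$$
\psi\mapsto\psi-L^+F((\mathbf x,0)+h+\psi)
$$
is a contraction of the radius-$\sqrt r$ ball in $T^\perp$. Indeed, its value at zero has norm at most $d^Cr$, and its derivatives in $\psi$ and $h$ have norm at most $d^C\sqrt r$. Its fixed point $\psi(h)$ satisfies
$$
F((\mathbf x,0)+h+\psi(h))=0,\qquad\|\psi(0)\|\le d^C\eta,\qquad\operatorname{Lip}(\psi)\le d^C\sqrt r.\tag{9}
$$

Choose $s$ uniformly among the at most $\ell^2$ powers of two in $[r,\sqrt r]$. Draw a standard Gaussian $\xi\in T$, and discard the group if $\|\xi\|>d$. Otherwise query the $k$ points $x_a'$ given by (9) at $h=s\xi$. They lie in one fiber, and $\|x_a'-x_a\|\le1/d$.

### D.4 Counting witnesses

Put $\theta=c_0\varepsilon/(5\sqrt d)$. A difference $z=x_a'-x_b'$ is a *witness* for $w$ if
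$$
0<u^\top z\le\theta,\qquad w^\top z\le-c_0/(3\sqrt d).
$$

**Lemma 11.** For each unit $w$ with $\operatorname{dist}(w,W)\ge c_0$, a group contains a witness with probability at least $ck^2\varepsilon\ell^{-22}$.

*Proof.* For a regular tuple, $G_u|_T$ is surjective with $s_{\min}\ge d^{-15}$. By (9),
$$
g_{ab}(h):=u^\top(x_a'-x_b')=g_{ab}(0)+\langle v_{ab},h\rangle+e_{ab}(h),
$$
where $e_{ab}(0)=0$, $\operatorname{Lip}(e_{ab})\le d^C\sqrt r$, and $v_{ab}\in T$ has $d^{-15}\le\|v_{ab}\|\le2$. For two distinct unordered pairs, the matrix $[v_{ab},v_{a'b'}]$ also has $s_{\min}\ge d^{-15}$.

Let $E_{ab}$ be the event that the tuple is regular and the pair $\{a,b\}$ gives a witness in one of its two orders.

**One pair.** By Lemmas 9 and 10, with probability at least $cr\sqrt d\,\ell^{-20}$ the tuple is regular and $(x_a,x_b)$ satisfies the event of Lemma 9. Order the pair so that $w^\top(x_a-x_b)<0$. The second witness inequality then holds for every retained $\xi$, and $|g_{ab}(0)|\le2r$.

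With probability at least $\ell^{-2}$, we have $s\|v_{ab}\|\in[4r,8r)$. Condition on the part of $\xi$ orthogonal to $v_{ab}$, whose norm is at most $d-1$ with probability at least $1/2$. As the remaining Gaussian coordinate runs over $[-1,1]$, we have $|e_{ab}|\le r$. So $g_{ab}$ covers $[-r,r]$, with Lipschitz constant at most $9r$ in that coordinate. It lands in $(0,\theta]$ with probability at least $c\theta/r$. Altogether,
$$
\mathbb P(E_{ab})\ge c\varepsilon\ell^{-22}.
$$

**Two pairs.** Condition on a regular tuple, on $s$, and on the part of $\xi$ orthogonal to $v_{ab}$ and $v_{a'b'}$. In the two remaining coordinates, $(g_{ab},g_{a'b'})$ multiplies distances by at least $rd^{-15}/2$. The set where both gaps have magnitude at most $\theta$ thus has diameter at most $d^C\theta/r$. Hence
$$
\mathbb P(E_{ab}\cap E_{a'b'})\le d^C\theta^2/r^2\le d^C\varepsilon\sqrt\eta.
$$
For large $C_0$, Bonferroni's inequality over the $\binom k2$ pairs proves the lemma. ∎

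### D.5 Proof of Theorem 4

Query $M=\lceil Cd\ell^{23}/(k^2\varepsilon)\rceil$ independent groups in one batch. The set of unit $w$ with $\operatorname{dist}(w,W)\ge c_0$ has a $1/d$-net of size at most $(3d)^d$. By Lemma 11, with probability at least $0.99$, every net point has a witness. Every $w$ in that set then has an observed within-group difference $z$ with
$$
0<u^\top z\le\theta,\qquad w^\top z\le-c_0/(4\sqrt d).
$$

Let $\mathcal K$ consist of the unit vectors that weakly reproduce all within-group comparisons. It contains $u$. Suppose $v=u+\rho w\in\mathcal K$, with $\|w\|=1$, $\rho\ge\varepsilon$, and $\operatorname{dist}(w,W)\ge c_0$. Then
$$
v^\top z\le\theta-c_0\varepsilon/(4\sqrt d)<0,
$$
which contradicts the observed comparison. Thus $\mathcal K$ satisfies the hypothesis of Lemma 7 with $k_0=C\ell^8$.

Include the sign queries of that lemma in the same batch. The output is within $C\varepsilon$ of $u$ with probability at least $0.89$. The number of evaluations is at most
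$$
kM+C\ell^8/\varepsilon\le C(m-d)\ell^{32}/\varepsilon.
$$
The design depends only on $V$ and $\varepsilon$, and the guarantee holds for every $u$ and every $H\in V$. ∎
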